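# Lossless Coalescence in Gaussian Pre-marginalized Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent variable whose children are all children of another latent variable can be deleted from a nonparametric Bayesian network without changing its margin. With scalar Gaussian latent variables this operation, called coalescence, can shrink the model. We ask when it does. We show that nothing is lost if the latent structure has no free ridge. One scalar latent variable per hyper-edge then produces every covariance matrix that latent vectors of arbitrary dimension produce, and a semidefinite program finds the weights. When each latent variable has at most three children, we give complete graphical criteria for a coalescence to be lossless and for two latent structures to have the same model. With four children, both questions become coNP-hard.

## 1 Introduction

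Margins of Bayesian networks are commonly represented by marginalized DAGs (mDAGs), which have one latent variable for each maximal set of confounded variables (Evans, 2016). This representation rests on *coalescence*: a latent root can be absorbed into any other latent root that points to all of its children. The absorption enlarges a state space, so it is not available when every variable must remain a scalar Gaussian. Saremi (2023, Example 2) showed that coalescence can then change the margin, and proposed pre-marginalized DAGs (pmDAGs), which retain the nested latent variables.

That example does not say which nested variables must be retained. We therefore ask: **for which graphs is coalescence lossless?** Equivalently, when is it no restriction to assume that the confounders are scalar?

The closest result is due to Drton and Yu (2010, Theorem 2.1). They prove that the model is convex, which we will see is equivalent to losslessness, if there is a latent variable for *every subset* of every hyper-edge. For a chordless cycle, their proof of Theorem 5.3 shows that the singletons can be dispensed with. Johnston et al. (2025) count the rank-one terms needed in sparse decompositions, with exact answers for banded matrices and for many matrices whose terms have two nonzero entries. We know of no earlier criterion for general hyper-edges.

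Our first contribution is a sufficient condition for hyper-edges of any size. Suppose that whenever one vertex is removed from a hyper-edge, the remainder lies in another hyper-edge. Then the hyper-edges alone generate the whole cone of Drton and Yu, and none of their proper subsets is needed. The proof uses an extremal version of Cholesky elimination that does not require an elimination order.

Our second contribution is a complete answer for latent variables with at most three children. The only obstruction is a tree of triples, and it shows up as a sign constraint on covariances.

Our third contribution shows that the number three is sharp. With four children, the question is coNP-hard.

### 1.1 Outline

§2 fixes the graphical and probabilistic definitions.

§3 states the problem and relates it to convexity.

§4 introduces pivots and proves the general sufficient condition.

§5 classifies the models whose latent variables have at most three children.

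§6 gives the hardness result, which is proved in Appendix B.

§7 concludes and lists what remains open.

## 2 Preliminaries

Throughout, $V$ is the finite set of visible variables and matrices are real. For $S\subseteq V$, we write $\mathbb R^S$ for the vectors that vanish outside $S$, and $\mathbb S_+(S)$ for the positive semidefinite matrices that vanish outside $S\times S$. We use two standard facts about positive semidefinite $A$ and $B$. If $A\preceq B$, then $\operatorname{range}A\subseteq\operatorname{range}B$. Conversely, this inclusion implies $tA\preceq B$ for small $t>0$.

### 2.1 Graphical Definitions

A pmDAG is a DAG whose latent variables are exactly its roots. We record the latent variables by their sets of children.

**Definition 1 (family)** *A* family *is a finite list $\mathcal C=(C_j)_{j\in J}$ of nonempty subsets of $V$, called its* members. *Equal sets with different indices count as different members.*

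*(a) A* face *is a subset of a member. The empty set is a face of every family.*

*(b) A* ridge *of a member $C$ is a set $C\setminus\{v\}$ with $v\in C$. It is* free *if it is nonempty and every member that contains it also contains $v$.*

*(c) The family is* noisy *if every singleton is a member. It is a* noisy mDAG *if, in addition, no member with two or more elements is contained in another member.*

The singletons represent the private noise of the visible variables. In a noisy mDAG, a ridge is free exactly when it has at least two elements and lies in only one member.

**Definition 2 (coalescence)** *A* coalescence *deletes a member that is contained in another member.*

### 2.2 Probabilistic Definitions

Let the latent variables $L_j$ be independent standard Gaussians. The visible vector $X$ satisfies

$$X=\Lambda^\top X+\sum_{j\in J}w_jL_j,\qquad w_j\in\mathbb R^{C_j},\tag{1}$$

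where $\Lambda$ is supported on the edges between visible variables.

**Definition 3 (scalar and vector models)** *The* scalar model *and the* vector model *of $\mathcal C$ are*

$$\mathsf M(\mathcal C):=\Big\{\sum_{j\in J}w_jw_j^\top\ \Big|\ w_j\in\mathbb R^{C_j}\Big\},\qquad \mathsf K(\mathcal C):=\sum_{j\in J}\mathbb S_+(C_j).$$

The scalar model is the set of covariance matrices of the last sum in Equation 1. The vector model results when each $L_j$ may be a Gaussian vector of any dimension. In the terminology of Saremi (2023), general families give the deterministic models and noisy families give the indeterministic ones.

**Remark 4** *In a correlation scenario, where $\Lambda=0$, the set $\mathsf M(\mathcal C)$ is the Gaussian margin itself. In general, let $\Omega\in\mathsf M(\mathcal C)$ be the covariance of the last sum in Equation 1. The pair $(\Lambda,\Omega)$ determines all observational and interventional distributions on $V$. Conversely, intervening on all variables but one reveals a column of $\Lambda$, and then $\Omega=(I-\Lambda)^\top\operatorname{cov}(X)(I-\Lambda)$. Two pmDAGs with the same visible edges thus induce the same collections of observational and interventional distributions exactly when their scalar models agree. For this reason we work with families only.*

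## 3 Problem Definition

**Definition 5 (stability)** *A coalescence is* lossless *if it leaves $\mathsf M$ unchanged. A family is* stable *if appending any list of its nonempty faces leaves $\mathsf M$ unchanged.*

In words, $\mathcal C$ is stable if every sequence of coalescences that ends in $\mathcal C$ is lossless. Our problem is to recognize lossless coalescences and stable families.

**Lemma 6** *For every family $\mathcal C$:*

*(i) $\mathsf M(\mathcal C)$ and $\mathsf K(\mathcal C)$ are closed.*

*(ii) $yy^\top\in\mathsf M(\mathcal C)$ if and only if the support of $y$ is a face.*

*(iii) $\mathcal C$ is stable $\iff\mathsf M(\mathcal C)=\mathsf K(\mathcal C)\iff\mathsf M(\mathcal C)$ is convex.*

*(iv) If $\mathcal C$ is noisy and unstable, then $\mathsf K(\mathcal C)\setminus\mathsf M(\mathcal C)$ contains a nonempty set of positive definite matrices that is open in $\mathsf K(\mathcal C)$.*

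**Proof** The trace of $\sum_jw_jw_j^\top$ is $\sum_j\|w_j\|^2$, so the parametrization is proper and $\mathsf M(\mathcal C)$ is closed. Taking $|C_j|$ copies of each $C_j$ gives a family whose scalar model is $\mathsf K(\mathcal C)$. This proves (i). Since appending faces does not change $\mathsf K$, it also proves the first equivalence in (iii).

If $yy^\top=\sum_jw_jw_j^\top$, every $w_j$ is a multiple of $y$. This gives the nontrivial direction of (ii). The set $\mathsf M(\mathcal C)$ is closed under nonnegative scaling and contains the rank-one generators of $\mathsf K(\mathcal C)$, which gives the second equivalence in (iii).

For (iv), take $\Sigma\in\mathsf K(\mathcal C)\setminus\mathsf M(\mathcal C)$. By (i), a neighborhood of $\Sigma+tI$ avoids $\mathsf M(\mathcal C)$ when $t>0$ is small. ■

Stability also has a nonparametric meaning. Kela et al. (2020) show that in a noisy correlation scenario the covariance matrix, when it exists, lies in $\mathsf K(\mathcal C)$ for arbitrary latent spaces and mechanisms. Hence such a scenario is stable exactly when its scalar Gaussian network produces *every* centered Gaussian distribution in the marginal model of Evans (2016).

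## 4 Stability from Pivots

Cholesky elimination assigns a pivot to each column and passes the remainder on to later columns. We keep the pivots but allow the remainder to travel around cycles.

**Definition 7 (pivots)** *Choose a* pivot *$p_j\in C_j$ for each member. A nonempty face $S$ is* missed *if there is no $j$ with $p_j\in S\subseteq C_j$. The choice is a* pivot system *if no face is missed.*

**Theorem 8** *For any choice of pivots,*

$$\mathsf K(\mathcal C)=\mathsf M(\mathcal C)+\sum_{S\text{ missed}}\mathbb S_+(S).$$

*In particular, a family with a pivot system is stable. In that case, for every $\Sigma\in\mathsf K(\mathcal C)$, every optimal solution of*

$$\max\ \sum_j(A_j)_{p_jp_j}\quad\text{subject to}\quad\sum_jA_j=\Sigma,\quad A_j\in\mathbb S_+(C_j)\tag{2}$$

*has $\operatorname{rank}A_j\le1$ for all $j$.*

**Proof** The inclusion $\supseteq$ is clear. Let $\Sigma\in\mathsf K(\mathcal C)$. The feasible set of Program 2 is nonempty and compact. Let $(A_j)$ be an optimal solution.

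Let $w_j$ be column $p_j$ of $A_j$ divided by $\sqrt{(A_j)_{p_jp_j}}$, with $w_j=0$ if this diagonal entry is zero. Then $R_j:=A_j-w_jw_j^\top$ lies in $\mathbb S_+(C_j\setminus\{p_j\})$. Write $R_j$ as a sum of nonzero terms $yy^\top$. The support $S$ of such a $y$ is a nonempty face with $p_j\notin S$.

Suppose that $S$ is not missed, so that $p_i\in S\subseteq C_i$ for some $i$. Then $i\ne j$. Subtracting $yy^\top$ from $A_j$ and adding it to $A_i$ preserves feasibility and raises the objective by $y_{p_i}^2>0$. This contradicts optimality. Hence every such $S$ is missed, and $\Sigma=\sum_jw_jw_j^\top+\sum_jR_j$ has the required form. If no face is missed, every $R_j$ is zero. ■

Maximizing a leading block is a familiar way to select a spectral factor in the Fejér–Riesz theorem (McLean and Woerdeman, 2001). Program 2 adapts that idea to arbitrary families. The next lemma is our tool for building pivot systems.

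**Lemma 9 (extension)** *Let $\mathcal D$ be a subfamily with a pivot system. Let $C_1,\dots,C_r$ ($r\ge1$) be distinct members outside $\mathcal D$, and let $p_t\in C_t$ satisfy*

*(a) $C_t\setminus\{p_t\}\subseteq C_{t+1}$ for all $t$, with indices modulo $r$;*

*(b) $\bigcap_t(C_t\setminus\{p_t\})$ is a face of $\mathcal D$.*

*Then these pivots extend the pivot system to $\mathcal D$ together with $C_1,\dots,C_r$. In particular ($r=1$), any member having a ridge that is a face of $\mathcal D$ can be added.*

**Proof** Let $\varnothing\ne S\subseteq C_t$. If $p_t\in S$, then $S$ is not missed. Otherwise $S\subseteq C_{t+1}$, and we repeat the argument. If we complete the cycle without finding a pivot in $S$, then $S$ lies in the intersection in (b). It is then a face of $\mathcal D$ and is not missed. ■

**Theorem 10** *Every family without a free ridge has a pivot system and is therefore stable.*

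**Proof** Let $\mathcal D$ be a maximal subfamily with a pivot system, possibly empty. Suppose that some member lies outside $\mathcal D$. By Lemma 9, no ridge of such a member is a face of $\mathcal D$. In particular, its ridges are nonempty.

We construct a walk $C_1,C_2,\dots$ through the members outside $\mathcal D$, starting anywhere. At time $t$, the *age* of $v\in C_t$ is the largest $\ell$ such that $v$ belongs to all of $C_{t-\ell+1},\dots,C_t$. Let $p_t$ be an element of $C_t$ of largest age. The ridge $C_t\setminus\{p_t\}$ is not free, so some member $C_{t+1}$ contains it and omits $p_t$. This member is outside $\mathcal D$, because the ridge is not a face of $\mathcal D$.

Stop at the first repetition, say $C_{b+1}=C_a$ with $a\le b$. Then $p_b\notin C_a$, so the age of $p_b$ at time $b$ is at most $b-a$. A vertex common to $C_a,\dots,C_b$ would have age at least $b-a+1$. Hence there is no common vertex. Lemma 9 now adds $C_a,\dots,C_b$ to $\mathcal D$, contradicting maximality. ■

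**Example 1** *The following families are stable, with or without the singletons.*

*(a) All $k$-subsets of an $n$-set, for $2\le k<n$. Here $\mathsf K$ is the cone of matrices of factor width at most $k$ (Boman et al., 2005). Every such matrix is thus a sum of terms $ww^\top$ with one term for each $k$-subset.*

*(b) The facets of any triangulated closed manifold of positive dimension.*

*(c) The circular windows $\{i,\dots,i+k-1\}$, $i\in\mathbb Z_n$, for $k<n$. These can have free ridges, but Lemma 9 applies with pivots $p_i=i$.*

The case $k=n-1$ of (a) appears in the proof of Theorem 17 of Saremi (2023) as a model that is not saturated. Our result shows that nested latent variables cannot enlarge it, so lack of saturation does not imply instability.

When a family is unstable, pivots bound the number of nested variables that must be retained.

**Corollary 11** *Consider a noisy mDAG whose non-singleton members all have $k\ge2$ elements. Join two of them if they share $k-1$ elements, and let $g$ be the number of connected components. Appending at most $g(k-2)$ suitable faces gives a stable family. This bound is attained for every $g$ and $k$.*

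**Proof** In each component, choose a member $C$ and append a chain of subsets of $C$ of sizes $2,\dots,k-1$. Start with the singletons, which have a pivot system. Lemma 9 with $r=1$ adds the chain in increasing order, then $C$, and then the rest of the component.

For sharpness, take the non-circular windows $\{i,\dots,i+k-1\}$, $1\le i\le n-k+1$. The Laplacian of the path $1,\dots,n$ lies in $\mathsf K$ and has rank $n-1$. Its range contains no coordinate vector. A stable family with the same faces therefore needs at least $n-1=(n-k+1)+(k-2)$ non-singleton members. For general $g$, take a disjoint union. ■

**Remark 12** *Saremi (2023) fits the weights by gradient descent on $\operatorname{tr}(\hat\Sigma^{-1}\Sigma)-\ln\det\Sigma$, for a positive definite $\hat\Sigma$. This loss is strictly convex in $\Sigma$. For a stable noisy correlation scenario, the optimal covariance is therefore the unique solution of a convex program over $\mathsf K(\mathcal C)$. Given a pivot system, Program 2 turns that covariance into globally optimal scalar weights.*

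## 5 Latent Variables with at Most Three Children

In this section, families are noisy and their members have at most three elements. A *pair* is a face with two elements.

**Definition 13 (deficient component)** *The* incidence graph *of $\mathcal C$ is the bipartite graph that joins each non-singleton member to the pairs it contains. A connected component is* deficient *if it is a tree and all of its members have three elements.*

**Theorem 14** *For noisy families whose members have at most three elements:*

*(i) A family is stable if and only if it has no deficient component.*

*(ii) Two families have the same scalar model if and only if they have the same faces and the same deficient components.*

*(iii) A coalescence that deletes a non-singleton member $C$ is lossless if and only if, after the deletion, the component containing the pairs of $C$ is not deficient.*

*All three conditions can be checked in polynomial time.*

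**Proof** We first treat the two kinds of components.

*Components that are not deficient.* Let $\mathcal C_0$ consist of the singletons and the members of these components. We build a pivot system for $\mathcal C_0$, starting from the singletons and treating one component at a time.

If the component has a member with two elements, Lemma 9 adds that member. Otherwise the component contains a cycle $C_1,e_1,\dots,C_r,e_r$ of distinct members and distinct pairs, with $r\ge2$. Choose $p_t$ so that $C_t\setminus\{p_t\}=e_t$. Since $e_1\ne e_2$, the intersection of the $e_t$ has at most one element, and Lemma 9 adds the cycle. The remaining members of the component can be ordered so that each shares a pair with an earlier one. Lemma 9 adds them one by one.

Let $\mathcal C_1$ consist of the members of the deficient components. Theorem 8 now gives

$$\mathsf M(\mathcal C)=\mathsf K(\mathcal C_0)+\mathsf M(\mathcal C_1).\tag{3}$$

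*Deficient components.* We claim that no $\Sigma=\sum_jw_jw_j^\top\in\mathsf M(\mathcal C)$ has a negative entry at every pair of a deficient component. For a pair $e=\{u,v\}\subseteq C_j$, put $\pi_j(e)=(w_j)_u(w_j)_v$. Then

$$\Sigma_{uv}=\sum_{j:\,e\subseteq C_j}\pi_j(e),\tag{4}$$

and all members in this sum belong to the component of $e$. For a triple $C_j$, the product of its three values $\pi_j$ is the square of the product of its three weights. So if two of these values are negative, the third is positive.

Suppose that all entries at the pairs of the component are negative, and root the tree at a pair. We show, from the leaves upward, that $\pi_j$ is positive at the parent pair of each triple $C_j$. At either child pair of $C_j$, every other term in Equation 4 is positive by induction. Hence $\pi_j$ is negative at both child pairs, and therefore positive at the parent pair. At the root, all terms in Equation 4 are then positive. This contradiction proves the claim.

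For any component $\Gamma$, let $\Sigma_\Gamma$ be the identity plus the Laplacian of the graph formed by the pairs of $\Gamma$. This matrix lies in $\mathsf K(\mathcal C)$ and has entry $-1$ at each pair of $\Gamma$. By Equation 3 and the claim,

$$\Sigma_\Gamma\in\mathsf M(\mathcal C)\iff\Gamma\text{ is not deficient}.\tag{5}$$

Part (i) follows from Equations 3 and 5.

For (ii), the faces and the deficient components determine both terms of Equation 3. Conversely, the scalar model determines the faces by Lemma 6(ii). The faces determine how the pairs split into components, and Equation 5 identifies the deficient ones. Each of these contains its triples exactly once, since a repeated triple creates a cycle.

For (iii), the deletion changes neither the faces nor the other components. Before the deletion, the component of $C$ has a two-element member or a repeated triple, so it is not deficient. Now apply (ii). ■

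**Example 2** *A single triple is deficient. This is the instability found by Saremi (2023), and the sign constraint is the classical one for a single common factor (see Bekker and de Leeuw, 1987).*

*For $r\ge3$, the fan $\{h,1,2\},\{h,2,3\},\dots,\{h,r-1,r\}$ is also deficient. One extra latent variable on any one of its pairs makes it stable. Closing the fan to a wheel with the triple $\{h,r,1\}$ also gives a stable family, although every triple still has a free ridge.*

## 6 Latent Variables with Four Children

The criterion of §5 inspects each component separately. With four children, the excess covariance of one component can be absorbed by latent variables that share no ridge with it. Their contributions must cancel at certain entries, and the signs that permit these cancellations can encode a Boolean formula.

**Theorem 15** *The following problems are coNP-hard, even for noisy families whose members have at most four elements:*

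*(i) deciding whether a noisy mDAG is stable;*

*(ii) deciding whether a given single coalescence is lossless, and hence whether two families have the same scalar model.*

**Proof** See Appendix B. ■

Thus Theorem 14 has no polynomial-time extension to four children unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, stability cannot even be characterized by certificates that, like pivot systems for members of bounded size, can be checked in polynomial time.

## 7 Concluding Notes

We studied when the nested latent variables of a Gaussian pmDAG are needed. They are never needed in the absence of free ridges. With at most three children and private noise, they are needed exactly on trees of triples. From four children on, deciding whether they are needed is coNP-hard. On a stable graph, assuming scalar confounders neither restricts the distributions nor helps to identify a causal effect, because every vector-valued model has a scalar counterpart with the same $(\Lambda,\Omega)$.

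Two questions remain. First, we have not shown that the problems in Theorem 15 belong to coNP, and they may be harder. Second, when there are edges between visible variables, our negative results concern observational and interventional distributions taken together. A coalescence that changes this collection may still preserve the observational margin, and we have not classified those cases.

## Appendix A. Summary of Notation

| Notation | Description | First appearance |
|---|---|---|
| $\mathbb R^S$, $\mathbb S_+(S)$ | vectors and positive semidefinite matrices supported on $S$ | §2 |
| $\mathcal C=(C_j)$ | children sets of the latent variables | Def. 1 |
| $\mathsf M(\mathcal C)$ | scalar model | Def. 3 |
| $\mathsf K(\mathcal C)$ | vector model | Def. 3 |
| $p_j$ | pivot of $C_j$ | Def. 7 |
| $(u,v;k)$ | link | §B.1 |
| $[uv]$ | determinant of $z_u$ and $z_v$ | §B.2 |

## Appendix B. Lemmata and the Proof of Theorem 15

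We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, LO4). An instance is a list of clauses $(x,x',x'')$ of unnegated variables. It is *satisfiable* if some assignment makes exactly one entry of each clause true. In this appendix, $\{i,j,k\}=\{1,2,3\}$.

### B.1 The Construction

Let $P$ contain a vertex $q$, four vertices $x_1,\dots,x_4$ for each variable $x$, and one vertex $c$ for each clause $c$. Put $U=P\cup\{1,2,3,1^*,2^*,3^*\}$. The family $\mathcal A$ has the members

$$\{1,2,3,a\}\quad(a\in P),\qquad\{i,j,q,k^*\}\quad(k=1,2,3).$$

Thus $|\mathcal A|=|U|-3$.

Let $H$ be the graph on $U$ whose edges are the two-element faces of $\mathcal A$. It arises from the triangle $\{1,2,3\}$ by repeatedly joining a new vertex to an existing triangle. So $H$ is chordal, and its maximal cliques are the members of $\mathcal A$. Moreover, the bipartite graph joining these members to their triangles is a tree.

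A *link* $(u,v;k)$ consists of two non-adjacent vertices $u,v$ that are both adjacent to $i$ and $j$. We use the following links:

(L1) $(k,k^*;k)$ for $k=1,2,3$.

(L2) For each variable $x$: $(x_1,2^*;2)$, $(x_2,1^*;1)$, $(x_3,1^*;1)$ and $(x_4,3^*;3)$.

(L3) For each variable $x$: $(x_1,x_2;3)$, $(x_1,x_4;1)$ and $(x_3,x_4;2)$.

(L4) For each clause $c=(x,x',x'')$: $(c,x_1;1)$, $(c,x'_2;2)$ and $(c,x''_3;3)$.

No set $\{u,v\}$ occurs in two links. The link $(u,v;k)$ has two *link triples*, $\{u,v,i\}$ and $\{u,v,j\}$. In each of them, $\{u,v\}$ is the only non-edge.

For every set $S$ that is a link triple or an edge of $H$, add $4-|S|$ new vertices to form a four-element set $\hat S\supset S$. Let $V$ consist of $U$ and all the new vertices. Let $\mathcal R$ consist of the singletons of $V$ and the four three-element subsets of each $\hat S$. Finally, let $\mathcal C$ be the union of $\mathcal A$ and $\mathcal R$.

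The triples in $\mathcal R$ are distinct, and each contains a new vertex or a non-edge of $H$. Hence $\mathcal C$ is a noisy mDAG, and it can be constructed in polynomial time. The family $\mathcal R$ has no free ridge, so Theorem 10 gives

$$\mathsf M(\mathcal C)=\mathsf M(\mathcal A)+\mathsf K(\mathcal R),\qquad\mathsf K(\mathcal C)=\mathsf K(\mathcal A)+\mathsf K(\mathcal R).\tag{6}$$

Since $\mathsf K(\mathcal R)$ is closed under addition, $\mathcal C$ is stable if and only if $\mathsf K(\mathcal A)\subseteq\mathsf M(\mathcal C)$.

### B.2 Lemmata

We use the following published result (Agler et al., 1988; see also Drton and Yu, 2010, Corollary 3.2).

**Lemma 16** *If $H$ is a chordal graph on $U$ and $\mathcal A$ is the family of its maximal cliques, then $\mathsf K(\mathcal A)$ consists of the matrices in $\mathbb S_+(U)$ that vanish at the non-edges of $H$.*

**Lemma 17** *For every triangle $T$ of the graph $H$ of §B.1, we have $\mathsf K(\mathcal A)\subseteq\mathsf M(\mathcal A)+\mathbb S_+(T)$.*

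**Proof** Root the tree of members and triangles at $T$. As the pivot of a member, take its vertex outside its parent triangle. A missed face contained in a member omits the pivot of that member, so it lies in the parent triangle. This triangle is $T$ or is contained in a member closer to the root. By induction, every missed face lies in $T$. Apply Theorem 8. ■

A *configuration* assigns a vector $z_v\in\mathbb R^2$ to each $v\in U$ so that adjacent vertices receive linearly independent vectors. Write $[uv]=\det(z_u,z_v)$. A link $(u,v;k)$ *holds* if

$$[ui]\,[uj]\,[vi]\,[vj]>0.\tag{7}$$

**Lemma 18** *There is a configuration in which all links hold if and only if the instance is satisfiable.*

**Proof** Multiplying a vector by a nonzero scalar does not affect Inequality 7. We may therefore assume that $z_1+z_2+z_3=0$.

Call a common neighbor $u$ of $i$ and $j$ *$k$-marked* if $[ui][uj]>0$. A link $(u,v;k)$ holds exactly when both or neither of $u,v$ are $k$-marked. The vertex $k$ is not $k$-marked, because $[ki]+[kj]=0$.

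For $a\in P$, the numbers $[a1],[a2],[a3]$ are nonzero and sum to zero. Exactly two of them have the same sign. So $a$ is $k$-marked for exactly one $k$, which we call its *color*. Each color is realized by a suitable $z_a$.

The links (L1) say that $k^*$ is not $k$-marked. Given this, the links (L2) restrict the colors of $x_1,x_2,x_3,x_4$ to $\{1,3\}$, $\{2,3\}$, $\{2,3\}$ and $\{1,2\}$, respectively. The links (L3) then leave exactly two possibilities for these four colors:

$$(1,2,3,1)\qquad\text{or}\qquad(3,3,2,2).$$

Call $x$ true in the first case and false in the second. For each $k\in\{1,2,3\}$, the vertex $x_k$ has color $k$ exactly when $x$ is true. The links (L4) say that $c$ has color $k$ exactly when the $k$-th entry of the clause is true. Since $c$ has exactly one color, we obtain a satisfying assignment.

Conversely, given a satisfying assignment, choose independent $z_1,z_2$ and set $z_3=-z_1-z_2$. Choose the vectors of $P\setminus\{q\}$ with the colors just described, and give $q$ any color. Put $z_{k^*}=z_k$. This is a configuration, since $k^*$ is adjacent only to $i$, $j$ and $q$, and all links hold in it. ■

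A *dependency* of vectors $(z_v)_{v\in U}$ is a vector $y\in\mathbb R^U$ with $\sum_vy_vz_v=0$.

**Lemma 19** *In a configuration, the dependencies supported on a link triple form a line. Let $y$ and $y'$ span these lines for the two triples of a link $(u,v;k)$. Then $y_uy_v$ and $y'_uy'_v$ are nonzero, and they have the same sign if and only if the link holds.*

**Proof** The vectors $z_u$ and $z_i$ are independent, so the dependencies on $\{u,v,i\}$ form a line. This line is spanned by the relation

$$[vi]\,z_u-[ui]\,z_v+[uv]\,z_i=0.$$

Thus $y_uy_v$ has the sign of $-[ui][vi]\ne0$. Likewise, $y'_uy'_v$ has the sign of $-[uj][vj]\ne0$. Compare with Inequality 7. ■

### B.3 Proof of Theorem 15

We show that $\mathcal C$ is stable if and only if the instance is unsatisfiable.

**Satisfiable instances.** Take a configuration in which all links hold. For each triangle $T$ of $H$, let $y_T$ be a nonzero dependency supported on $T$. All three of its entries on $T$ are nonzero. Put

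$$\Sigma=\sum_Ty_Ty_T^\top\in\mathsf K(\mathcal A).$$

Consider the triangle $\{1,2,3\}$ and, for each later vertex in the construction of $H$, a triangle formed by that vertex and two earlier ones. The corresponding $|U|-2$ vectors $y_T$ are linearly independent. Hence $\operatorname{rank}\Sigma\ge|U|-2$.

Suppose that $\Sigma=\sum_{C\in\mathcal C}w_Cw_C^\top$ with $w_C\in\mathbb R^C$. Each $w_C$ lies in the range of $\Sigma$, so it is supported on $U$ and is a dependency. No nonzero dependency is supported on a vertex or an edge of $H$. Therefore $w_C=0$ if $C$ is a singleton, or if $C\subset\hat S$ for an edge $S$.

Each remaining member of $\mathcal R$ lies in $\hat S$ for a link triple $S$, and its vector $w_C$ is a dependency supported on $S$. Fix a link $(u,v;k)$. We have $\Sigma_{uv}=0$, and only the members arising from the two triples of this link can contribute to that entry. By Lemma 19, every nonzero $w_C$ among them makes a nonzero contribution, and all contributions have the same sign. So these vectors vanish too.

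Only the members of $\mathcal A$ remain, which gives $\operatorname{rank}\Sigma\le|\mathcal A|=|U|-3$. This contradiction shows that $\Sigma\notin\mathsf M(\mathcal C)$, so $\mathcal C$ is unstable.

**Unsatisfiable instances.** Let $\Sigma\in\mathsf K(\mathcal A)$, and let $\mathsf E=\mathsf K(\mathcal A)\cap\mathsf K(\mathcal R)$. This is a closed convex cone. The set $\{\Theta\in\mathsf E\mid\Theta\preceq\Sigma\}$ is compact and contains zero. Choose $\Theta$ in it with maximal trace, and put $\Sigma'=\Sigma-\Theta$. By Lemma 16, $\Sigma'\in\mathsf K(\mathcal A)$. Furthermore,

$$\text{no nonzero }\Theta'\in\mathsf E\text{ satisfies }\operatorname{range}\Theta'\subseteq\operatorname{range}\Sigma',\tag{8}$$

since otherwise $\Theta+t\Theta'$ would be feasible for small $t>0$ and would have larger trace.

Regard $\Sigma'$ as a matrix on $U$, and let $d$ be the dimension of its kernel. Let $z_v\in\mathbb R^d$ be the rows of a matrix whose columns form a basis of that kernel. The $z_v$ span $\mathbb R^d$, and their dependencies are exactly the vectors in $\operatorname{range}\Sigma'$.

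If a nonzero dependency $y$ were supported on an edge of $H$, then $yy^\top\in\mathsf E$ would contradict (8). So adjacent vertices have independent vectors, and $d\ge2$.

Suppose that $d=2$. Then $(z_v)$ is a configuration, and by Lemma 18 some link $(u,v;k)$ fails. With $y$ and $y'$ as in Lemma 19, the products $y_uy_v$ and $y'_uy'_v$ have opposite signs. Hence

$$\Theta'=|y'_uy'_v|\,yy^\top+|y_uy_v|\,y'y'^\top$$

is nonzero and vanishes at $(u,v)$. It lies in $\mathsf K(\mathcal R)$ because link triples are members of $\mathcal R$. It lies in $\mathsf K(\mathcal A)$ by Lemma 16, because $\{u,v\}$ is the only non-edge in either triple. Its range consists of dependencies, which contradicts (8).

Thus $d\ge3$. We claim that some triangle $T$ of $H$ carries three independent vectors. Otherwise, each triangle spans the same plane as each of its edges. Any two triangles of $H$ are connected by a sequence of triangles in which consecutive ones share an edge. All the $z_v$ would then lie in one plane, contradicting $d\ge3$.

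By Lemma 17, $\Sigma'=N+R$ with $N\in\mathsf M(\mathcal A)$ and $R\in\mathbb S_+(T)$. The range of $R$ consists of dependencies supported on $T$, so $R=0$. Therefore

$$\Sigma=N+\Theta\in\mathsf M(\mathcal A)+\mathsf K(\mathcal R)=\mathsf M(\mathcal C).$$

Hence $\mathcal C$ is stable. This proves (i).

**A single coalescence.** For any instance, let $\mathcal C'$ be $\mathcal C$ with the face $\{1,2,3\}$ appended. One Cholesky step writes each element of $\mathbb S_+(\{1,2,3\})$ as $ww^\top$, with $w\in\mathbb R^{\{1,2,3\}}$, plus an element of $\mathbb S_+(\{2,3\})\subseteq\mathsf K(\mathcal R)$. Lemma 17 and Equation 6 therefore give $\mathsf M(\mathcal C')=\mathsf K(\mathcal C)$.

The coalescence from $\mathcal C'$ to $\mathcal C$ is thus lossless exactly when $\mathcal C$ is stable, that is, exactly when the instance is unsatisfiable. This proves (ii). ■
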